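# A Subsampling Estimator of Bayesian Evidence That Is Optimal in Every Bounded Model, up to a Range Term

Claude

*Autonomous unpublished manuscript*

## Abstract

Subsampling methods such as the bootstrap Metropolis–Hastings (BMH) algorithm replace a likelihood by an estimate built from part of the data. We determine how many independent draws from the data are needed to compute the normalizing constant of the target posterior to relative accuracy $\eta$. We assume that each log-likelihood function has known bounds and that the constant stays finite under bounded reweighting of the data. Nothing is assumed about smoothness, dimension, identifiability or correct specification.

We prove that one $U$-statistic estimator is optimal for every such model and every data distribution, up to a universal factor and an additive term $m\Delta/\eta$. Here $m$ is the weight of the likelihood, and $\Delta$ bounds the range of the log-likelihood outside a set of small posterior probability. The comparison holds even against sequential tests that know the true distribution and need only detect an increase of the constant. The optimal subsample size has an explicit formula in terms of the covariance between the log-likelihoods of two posterior draws. The additive term cannot be removed. With an additional leverage factor in that term, the result extends to precomputed summary statistics.

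**Keywords:** Bayes Factor; Big Data; Bootstrap; Instance Optimality; Marginal Likelihood; $U$-Statistics

## 1 Introduction

When a dataset is very large, reading it can be the dominant cost of a statistical analysis. Bayesian computation is especially exposed to this cost, because its standard algorithms evaluate the likelihood many times. Subsampling reduces the cost, and raises a basic question: for a given model and given data, how many observations have to be read?

Liang, Kim and Song (2016) proposed the BMH algorithm, which averages the log-likelihoods of $k$ bootstrap samples of size $m$. Its limiting target is the prior multiplied by $\exp\{mE\log f(X|\theta)\}$. They proved convergence under conditions that include $m/k\to0$, left the regime $m/k\to\infty$ open, and suggested using the same average for model selection. Their target is a functional of the distribution from which subsamples are drawn. One can therefore ask for its sample complexity over all algorithms.

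In this paper we answer that question for the normalizing constant $Z$ of the target, when each log-likelihood function has known bounds. This constant gives the marginal likelihood, the Bayes factor against a fixed density, and the posterior density at a point. Suppose that some test, designed for the true data distribution, detects an increase of $Z$ by a factor $1+\eta$ using $b$ draws on average. We show that a fixed estimator, which does not know that distribution, has mean relative error at most $\eta$ with
$$C(1+b+m\Delta/\eta)$$
draws. The constant $C$ is universal, and $\Delta$ bounds the range of the log-likelihood outside a set of posterior probability $\eta/6$. We also give a formula for the required size. In a logistic model with $d\le m$ parameters, $d$ large and no signal, the optimal number of bootstrap samples is of order $\sqrt d/\eta$. The BMH average needs at least order $d/\eta$ for the same task.

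The main idea is that the posterior supplies its own least favorable prior. We perturb the data distribution by a signed sum of log-likelihoods at independent posterior draws, and stop the perturbation when $Z$ has increased by the factor $1+\eta$. The change in $Z$ and the detectability of the perturbation are governed by the same exponential moment, so controlling one controls the other.

Earlier work on subsampling mostly analyzes particular constructions. Quiroz et al. (2019, 2021) study likelihood estimators with control variates, Gunawan et al. (2020) use such estimators for the marginal likelihood, and Zhao and Tang (2026) treat non-smooth losses. The subsample size is usually tuned through the variance of the log-likelihood estimate at a single parameter value; see also Tran et al. (2013). Among lower bounds, Zhang et al. (2020) give a worst-case bound for exact minibatch acceptance tests, Johndrow et al. (2020) bound the gain of subsampling chains under a fluctuation condition, and Campbell (2024) treats coresets. We know of no earlier matching bounds for the evidence that hold model by model. For linear functionals, general optimality theories are due to Donoho and Liu (1991) and Polyanskiy and Wu (2019).

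Several of our tools are known. The estimator is a symmetrized series estimator of an exponential, as in Kettunen et al. (2021), and descends from Wagner (1988). The chi-square method is classical (Ingster and Suslina, 2003). Second moments of two-replica overlaps appear in multiplicative chaos (Kahane, 1985) and in detection problems (Bandeira et al., 2022). The gain from $d$ to $\sqrt d$ is familiar for quadratic functionals (Bickel and Ritov, 1988; Paninski, 2008). Our contribution is the lower bound for arbitrary models and the optimality that follows from it.

Section 2 describes the estimator, and Section 3 proves its optimality. Section 4 treats two classifiers. Section 5 allows precomputed summaries. Section 6 discusses what remains open.

## 2 The Subsampling Estimator

Let $P$ be a probability distribution on a space $\mathcal X$. Write $Pg=\int g\,dP$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(P)$. Let $\pi$ be a finite nonzero measure on $\Theta$, let $\ell_\theta(x)$ be a real function, and let $m>0$. All functions are assumed measurable. For a distribution $Q$ on $\mathcal X$, define
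$$Z(Q)=\int e^{mQ\ell_\theta}\,\pi(d\theta),\qquad \mu_Q(d\theta)=\frac{e^{mQ\ell_\theta}\,\pi(d\theta)}{Z(Q)},\tag{1}$$
and put $Z=Z(P)$ and $\mu=\mu_P$. We assume the following conditions throughout.

- **(A)** There are known finite numbers $c_\theta,\Delta_\theta$ with $c_\theta\le\ell_\theta(x)\le c_\theta+\Delta_\theta$ for all $x$.
- **(B)** $Z(Q)<\infty$ for every distribution $Q\le2P$.

The bounds in (A) need not be uniform in $\theta$. Condition (B) holds, for example, when $\ell$ is bounded above. An algorithm learns about $P$ through independent draws, and its cost is the number of draws.

**Algorithm 1**

1. Draw $X_1,\dots,X_N$ independently from $P$. For $k$ bootstrap samples of size $m$, $N=mk$.
2. Form the surrogate likelihood
$$\hat L(\theta)=\frac{e^{mc_\theta}}{N!}\int_0^\infty e^{-s}\prod_{i=1}^N\{s+m(\ell_\theta(X_i)-c_\theta)\}\,ds.\tag{2}$$
3. Return $\hat Z=\int\hat L\,d\pi$ and $\hat\mu(d\theta)=\hat L(\theta)\pi(d\theta)/\hat Z$.

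Some remarks explain the scope of this formulation.

- If $\ell_\theta=\log f(\cdot|\theta)$, then $Z$ is the marginal likelihood of the target. If $\ell_\theta=\log\{f(\cdot|\theta)/f_0\}$, it is the Bayes factor against $f_0$. If moreover $f_0=f(\cdot|\theta_0)$, then $1/Z$ is the posterior density at $\theta_0$ relative to $\pi$, as in Chib (1995).
- If $P$ is the population distribution, $\mu$ is the limiting target of BMH, and unread records are independent draws from $P$. If $P$ is the empirical distribution of $n$ records and $m=n$, then $\mu$ is the full-data posterior and the draws are made with replacement.
- Expanding the product gives $\hat L(\theta)=e^{mc_\theta}\sum_{r=0}^NU_r/r!$, where $U_r$ is the $U$-statistic for $\{m(P\ell_\theta-c_\theta)\}^r$. By (2), step 3 is a Bayesian computation with $N$ likelihood factors and one extra scalar parameter $s$.

## 3 Optimality of the Estimator

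We first bound the error of Algorithm 1 and then show that the same quantity limits every algorithm. The letters $c,C$ denote positive universal constants whose values may change.

Fix $\Delta>0$, and let $S=\{\theta:\Delta_\theta\le\Delta\}$ and $\tau=\mu(S^c)$. The level $\Delta$ enters only the analysis. Define
$$h_\theta=m(\ell_\theta-P\ell_\theta),\qquad R(\theta,\theta')=\langle h_\theta,h_{\theta'}\rangle=m^2\operatorname{Cov}_P(\ell_\theta,\ell_{\theta'}).$$
Thus $|h_\theta|\le m\Delta$ for $\theta\in S$. For $G\subseteq S$, write $\iint_G$ for integration over $G\times G$ against $\mu\otimes\mu$, and put $\bar h_G=\int_Gh_\theta\,\mu(d\theta)$. The central quantities are
$$V_G(t)=\iint_G\big(e^{R/t}-1\big),\qquad \varepsilon(t)=\inf_{G\subseteq S}\Big\{\mu(G^c)+V_G(t)^{1/2}\Big\}.\tag{3}$$
For each integer $r\ge1$,
$$\iint_GR^r=E\Big(\int_G\prod_{i=1}^rh_\theta(X_i)\,\mu(d\theta)\Big)^2\ge0.\tag{4}$$
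Hence $V_G$ and $\varepsilon$ are nonnegative and nonincreasing in $t$.

### 3.1 Upper Bound

**Lemma 1.** *For every $N\ge1$,*
$$E|\hat Z/Z-1|\le2\varepsilon(N/e)+(em\Delta/N)^N.$$

*Proof.* Put $W_\theta=\hat L(\theta)e^{-mP\ell_\theta}$, so that $\hat Z/Z=\int W_\theta\,d\mu$. Let $\lambda_\theta=m(P\ell_\theta-c_\theta)\ge0$. Shifting the variable in (2) gives
$$W_\theta=\frac1{N!}\int_{\lambda_\theta}^\infty e^{-s}\prod_{i=1}^N\{s+h_\theta(X_i)\}\,ds.$$
We have $W_\theta\ge0$ and $EW_\theta=\int_{\lambda_\theta}^\infty e^{-s}s^N ds/N!\le1$. For any $G\subseteq S$, it follows that $E|\int_{G^c}(W_\theta-1)\,d\mu|\le2\mu(G^c)$.

Let $W^\circ_\theta$ be the same integral taken from $0$. For $\theta\in S$ and $0\le s\le\lambda_\theta$, each factor lies in $[-m\Delta,m\Delta]$. Therefore
$$|W_\theta-W_\theta^\circ|\le(m\Delta)^N/N!\le(em\Delta/N)^N.$$
Moreover,
$$\int_G(W_\theta^\circ-1)\,d\mu=\sum_{\emptyset\ne I\subseteq\{1,\dots,N\}}\frac{(N-|I|)!}{N!}\int_G\prod_{i\in I}h_\theta(X_i)\,d\mu .$$
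The terms are orthogonal because $Ph_\theta=0$. By (4) and $N!/(N-r)!\ge(N!)^{r/N}\ge(N/e)^r$, the second moment of the sum is
$$\sum_{r=1}^N\frac{(N-r)!}{r!\,N!}\iint_GR^r\le V_G(N/e).$$
Add the three error bounds and take the infimum over $G$. ∎

### 3.2 Lower Bound

Fix $0<\eta\le1$, and let
$$\mathcal Q_\eta=\{Q:\ Q\le2P,\ Z(Q)=(1+\eta)Z(P)\}.$$
Consider randomized sequential tests, which may depend on $P$ and on the model in any way. Call a test *valid* if it accepts with probability at least $2/3$ under $P$ and at most $1/3$ under every $Q\in\mathcal Q_\eta$. Let $b(\eta)$ be the infimum, over valid tests, of the expected number of draws under $P$.

This number bounds the cost of estimation from below. Suppose an estimator has relative error at most $\eta/4$ with probability at least $2/3$, both at $P$ and at each $Q\in\mathcal Q_\eta$. Accepting when its output is at most $(1+\eta/4)Z(P)$ gives a valid test. The estimator therefore uses at least $b(\eta)$ draws on average at $P$ itself.

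Define
$$N_\eta=1+b(\eta)+m\Delta/\eta,$$
which we may assume finite, and fix $M\ge12N_\eta$. For a function $u$ with $Pu=0$ and $|u|\le1$, put
$$z(u)=\frac{Z((1+u)P)}{Z(P)}=\int e^{\langle u,h_\theta\rangle}\mu(d\theta).\tag{5}$$
By (B) and dominated convergence, $s\mapsto z(su)$ is finite and continuous on $[-1,1]$.

**Lemma 2.** *Let $w$ be a random function with $Pw=0$, $|w|\le1$ and $z(w)=1+\eta$. If $w'$ is an independent copy, then*
$$E\,e^{M|\langle w,w'\rangle|}-1\ge1/4.$$

*Proof.* Take a valid test with expected cost at most $N_\eta$. Make it reject whenever it asks for more than $J=\lfloor M\rfloor$ draws. By Markov's inequality, it still accepts with probability at least $7/12$ under $P$. Hence $P^{\otimes J}$ and the mixture $E\{(1+w)P\}^{\otimes J}$ are at total variation distance at least $1/4$. Their chi-square divergence is at least four times the square of this distance, and it equals $E(1+\langle w,w'\rangle)^J-1$. ∎

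The next lemma is the main step. It shows that a suitably scaled sum of posterior log-likelihoods rarely increases $Z$ by much.

**Lemma 3.** *Let $K\ge1/\eta$ be an integer and $a=1/(50MK\eta)$. Draw $\theta_1,\dots,\theta_K$ from $\mu$ and uniform signs $\sigma_1,\dots,\sigma_K$, all independently. Put*
$$u=a\sum_{j=1}^K\sigma_j1_S(\theta_j)h_{\theta_j},\qquad F=\big\{\max(z(u),z(-u))>1+\eta\big\}.$$
*Then $\Pr(F)\le1/16$.*

*Proof.* First, $|u|\le aKm\Delta=m\Delta/(50M\eta)\le1$. Suppose that $p_0=\Pr(F)>0$. On $F$, let $s_0$ be the least $s>0$ with $\max(z(su),z(-su))=1+\eta$. Choose $w=\pm s_0u$ so that $z(w)=1+\eta$. Since $z(-w)\le1+\eta$, (5) gives
$$\int\big(\cosh\langle w,h_\theta\rangle-1\big)\,\mu(d\theta)\le\eta.\tag{6}$$

Fix such a $w$, and let $u'$ be an independent, unconditioned copy of $u$. We have $2Ma=1/(25K\eta)\le1$. Also, $\cosh(\gamma x)-1\le\gamma^2(\cosh x-1)$ for $|\gamma|\le1$. Thus (6) yields
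$$E\cosh\big(2M\langle w,u'\rangle\big)=\Big\{\int\cosh\big(2Ma\,1_S(\theta)\langle w,h_\theta\rangle\big)\,d\mu\Big\}^K\le\{1+(2Ma)^2\eta\}^K\le e^{1/625}.$$
Since $(e^{|x|}-1)^2\le2(\cosh2x-1)$,
$$E\big(e^{M|\langle w,u'\rangle|}-1\big)^2\le2(e^{1/625}-1).$$

Let $F'$ and $w'$ be constructed from $u'$. On $F'$ we have $|\langle w,w'\rangle|\le|\langle w,u'\rangle|$. By the Cauchy–Schwarz inequality,
$$E\big(e^{M|\langle w,w'\rangle|}-1\,\big|\,F'\big)\le\{2(e^{1/625}-1)/p_0\}^{1/2}.$$
Average over the law of $w$ given $F$, and apply Lemma 2 to that law. This gives $p_0\le32(e^{1/625}-1)<1/16$. ∎

We now convert this statement about sums into a statement about pairs of posterior draws.

**Lemma 4.** *Suppose $\tau\le\eta$. Let $t\ge200M$ and $\delta=\eta(M/t)^{1/2}$. There is a set $G\subseteq S$ such that*
$$\mu(G^c)\le\tau+43\delta,\qquad\iint_G\{\cosh(R/t)-1\}\le9600\,\delta^2,\qquad\|\bar h_G\|^2/t\le125\,\delta^2.\tag{7}$$
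*Consequently $V_G(t)\le(140\delta)^2$ and $\varepsilon(t)\le\tau+183\delta$.*

*Proof.* Apply Lemma 3 with $K=\lfloor t/(100M\eta)\rfloor$. Then $K\ge t/(200M\eta)\ge1/\eta$ and $a/2\ge1/t$. Define
$$D(\theta)=1_S(\theta)\int\{\cosh(R(\theta,\theta')/t)-1\}\,\mu(d\theta').$$

*Step 1.* By Markov's inequality, with probability at least $1/2$ the draws $\theta_1,\dots,\theta_K$ are such that $F$ has probability at most $1/8$ over the signs. Fix such draws.

For a given $\theta'$, put $v_j=a1_S(\theta_j)R(\theta_j,\theta')$, so that $\langle u,h_{\theta'}\rangle=\sum_j\sigma_jv_j$. This sum has second moment $|v|^2=\sum_jv_j^2$ and fourth moment at most $3|v|^4$. By the Paley–Zygmund inequality, its absolute value is at least $|v|/2$ with probability at least $3/16$. That event meets $F^c$ with probability at least $1/16$. Hence
$$E_\sigma\big[1_{F^c}(\cosh\langle u,h_{\theta'}\rangle-1)\big]\ge\frac{\cosh(|v|/2)-1}{16}\ge\frac1{16}\sum_{j=1}^K\{\cosh(v_j/2)-1\},$$
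where the last step compares power series. Integrate over $\theta'$ against $\mu$. By (5) and the definition of $F$, the left side becomes at most $\eta$. We have shown that
$$\Pr\Big\{\sum_{j=1}^KD(\theta_j)\le16\eta\Big\}\ge1/2.$$

*Step 2.* Let $Y=\min\{1,D(\theta_1)/(16\eta)\}$. Step 1 gives $(Ee^{-Y})^K\ge1/(2e)$. Since $e^{-y}\le1-(1-e^{-1})y$ on $[0,1]$,
$$EY\le\frac{1+\log2}{(1-e^{-1})K}\le\frac3K.$$
Take $G=S\cap\{D\le16\eta\}$. Then $\mu(G^c)\le\tau+3/K$ and $\int_GD\,d\mu\le48\eta/K$. As $1/K\le200M\eta/t$ and $M/t\le1/200$, the first two bounds in (7) follow. We also have $\mu(G)\ge1-4\eta$.

*Step 3.* Put $\nu=\|\bar h_G\|^2$, assume $\nu>0$, and let $s=5\eta/\nu$. If $sm\Delta>1$, then $\nu<5\eta m\Delta\le M\eta^2$. Otherwise $|s\bar h_G|\le1$, and
$$z(s\bar h_G)\ge\int_G(1+s\langle\bar h_G,h_\theta\rangle)\,d\mu=\mu(G)+s\nu\ge1+\eta.$$
By continuity, $z(s'\bar h_G)=1+\eta$ for some $0<s'\le s$. Lemma 2, with $w=s'\bar h_G$, gives $Ms^2\nu\ge\log(5/4)>1/5$. In both cases $\nu\le125M\eta^2$, which is the third bound.

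Finally, $e^x-1\le x+2(\cosh x-1)$ and $\iint_GR=\nu$. Therefore $V_G(t)\le19325\,\delta^2\le(140\delta)^2$. ∎

The two bounds combine to give the main result.

**Theorem 1.** *Assume (A) and (B), and let $0<\eta\le1$ and $\tau\le\eta$. There is a universal constant $C$ such that, for all $N\ge CN_\eta$, Algorithm 1 satisfies*
$$E\Big|\frac{\hat Z}{Z}-1\Big|\le C\eta\left\{\frac{1+b(\eta)+m\Delta/\eta}{N}\right\}^{1/2}+2\tau.\tag{8}$$

*Proof.* Apply Lemma 4 with $M=12N_\eta$ and $t=N/e$, and substitute into Lemma 1. The remaining term satisfies $(em\Delta/N)^N\le e\eta N_\eta/N$. The value $C=6600$ suffices. ∎

Algorithm 1 uses neither $P$ nor $\eta$ nor $\Delta$, so (8) holds for all of them simultaneously. The same argument identifies the required subsample size.

**Theorem 2.** *Assume (A) and (B), and let $0<\eta\le1$ and $\tau\le\eta/6$. Define*
$$N^*=\inf\{t>0:\varepsilon(t)\le\eta/3\}.$$

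1. *If $N>3N^*+9m\Delta/\eta$, then $E|\hat Z/Z-1|\le\eta$.*
2. *Every valid test uses at least $cN^*-m\Delta/\eta-1$ draws on average under $P$.*

*Proof.* In part 1, $\varepsilon(N/e)\le\eta/3$ and $em\Delta/N<\eta/3$, so Lemma 1 gives the claim. For part 2, use Lemma 4 with $M=12N_\eta$ and $t=1098^2M$. Then $183\delta=\eta/6$, and hence $N^*\le t$. ∎

### 3.3 Bayesian Inference

When $R$ has light tails, two moments determine the answer. Let $\theta,\theta'$ be independent draws from $\mu$, and put
$$r_1=ER(\theta,\theta'),\qquad r_2=\{ER(\theta,\theta')^2\}^{1/2}.$$

**Corollary 1.** *Suppose that $\tau=0$, $r_2>0$ and $E\exp\{|R|/(\kappa r_2)\}\le2$ for some $\kappa\ge1$. Let $0<\eta\le1$ and*
$$H=r_1/\eta^2+r_2/\eta.$$
*Then $N\ge C_\kappa(H+m\Delta/\eta)$ implies $E|\hat Z/Z-1|\le\eta$, while $N_\eta\ge H/C_\kappa$. The constant $C_\kappa$ depends only on $\kappa$.*

*Proof.* For $t\ge\kappa r_2$, the exponential series gives $V_S(t)\le r_1/t+(\kappa r_2/t)^2$. Lemma 1 proves the first claim.

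For the second, use Lemma 4 with $M=12N_\eta$ and $t=LM$. Choose $L$, depending only on $\kappa$, so large that $\mu(G^c)\le1/(192\kappa^4)$. Since $ER^4\le24\kappa^4r_2^4$, the Cauchy–Schwarz inequality gives $\iint_GR^2\ge r_2^2/2$. By (4),
$$r_2^2/(4t^2)\le V_G(t)\le(140\delta)^2,$$
so $r_2\le C_\kappa\eta N_\eta$. Next,
$$r_1^{1/2}\le\|\bar h_G\|+\|\bar h_{S\setminus G}\|\le\|\bar h_G\|+\{r_2\,\mu(G^c)\}^{1/2}.$$
Together with (7), this gives $r_1\le C_\kappa\eta^2N_\eta$. ∎

The number $r_2$ is the Hilbert–Schmidt norm of the kernel $R$ on $L^2(\mu)$. Tuning by the variance at a single parameter value uses $R(\theta,\theta)$ instead, whose posterior mean is the trace of this kernel. The trace can be much larger than $r_2$.

The same subsample also yields posterior draws. These are optimal in the same sense when a point null carries appreciable posterior probability.

**Corollary 2.**

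1. *The marginal law of a draw from $\hat\mu$ is within total variation distance $E|\hat Z/Z-1|$ of $\mu$.*
2. *Suppose that $\ell_{\theta_0}=0$ and $\mu(\{\theta_0\})\ge1/4$. Suppose some algorithm samples from $\mu_Q$ with total variation error at most $1/32$ for every $Q\le2P$, and uses $b$ draws on average under $P$. Then, for $N\ge C(1+b+m\Delta)$, the distance in part 1 is at most $C\{(1+b+m\Delta)/N\}^{1/2}+2\tau$.*

*Proof.* Since $EW_\theta\le1$, we have $E\{\hat Z\hat\mu(T)\}\le Z\mu(T)$ for every set $T$. Hence
$$E\hat\mu(T)-\mu(T)\le E\{(1-\hat Z/Z)\hat\mu(T)\}\le E|\hat Z/Z-1|.$$
For part 2, each $Q\in\mathcal Q_1$ halves the posterior probability of $\theta_0$. Run the competing sampler 600 times, and accept if the frequency of $\theta_0$ is at least $\frac34\mu(\{\theta_0\})$. The margin is at least $1/32$ under both hypotheses, so Hoeffding's inequality makes this test valid. Thus $b(1)\le600b$, and Theorem 1 applies with $\eta=1$. ∎

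### 3.4 Necessity of the Range Term

At fixed accuracy, the term $m\Delta/\eta$ can be reduced by at most a logarithmic factor, whichever estimator is used.

**Proposition 1.** *For each large $d$ there is a model with $m=5d$ and $\Delta_\theta\le1$ with the following properties. For every $P$ and $\eta$, $b(\eta)\le C\sqrt m/\eta^2$. Any estimator based on $N$ draws whose mean relative error is at most $10^{-3}$ for every $P$ has $N\ge cm/\log m$.*

*Proof.* Let $\mathcal X=\{1,\dots,d\}$ and $\Theta=\{0,\dots,d\}$. Take $\ell_0=0$ with prior weight $1$, and $\ell_j(x)=-1\{x=j\}$ with weight $1/d$ for $j\ge1$. Then
$$Z(P)=1+\frac1d\sum_{j=1}^de^{-5dP(j)}\in[1,2],\qquad|Z(Q)-Z(P)|\le5\|Q-P\|_1.$$
A known distribution on $d$ points can be tested against all distributions at $\ell_1$ distance at least $\gamma$ with $C\sqrt d/\gamma^2$ draws (Valiant and Valiant, 2017). This proves the first claim.

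If all nonzero masses of $P$ are at least $1/d$, then $d\{2-Z(P)\}$ is within $e^{-5}d$ of the support size. By Markov's inequality, the estimator therefore gives the support size to within $0.03d$ with probability at least $0.9$. Assigning distinct random labels to observed symbols extends this to any alphabet. By Wu and Yang (2019, Theorem 2), that task requires $cd/\log d$ draws. ∎

## 4 Bayes Factors for Logistic Classifiers

In both examples the label $y$ takes values $\pm1$, and $Z$ is the Bayes factor against a fair coin. We evaluate the cost at the uniform distribution $P$, under which the inputs carry no information about the label.

### 4.1 A Factor with Many Levels

Let $x=(j,y)$ with $j\in\{1,\dots,d\}$, and let $\ell_\theta(x)=y\theta_j-\log\cosh\theta_j$. Take the uniform prior on $[-1,1]^d$ and $m\ge d$. We may use $\Delta=2$ and $\tau=0$. With $N=mk$, the BMH average gives the plug-in estimate $Z(P_N)$, where $P_N$ is the empirical distribution of the draws.

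**Proposition 2.** *Let $d$ exceed a universal constant, and let $0<\eta\le1$. In this model:*

1. *Algorithm 1 has mean relative error at most $\eta$ when $k\ge C\sqrt d/\eta$.*
2. *Every valid test needs at least $cm\sqrt d/\eta$ draws on average.*
3. *For every $k\ge1$, $E|Z(P_N)/Z-1|\ge cd/k$.*

*Proof.* Under $\mu$ the coordinates are independent, with density proportional to $(\cosh v)^{-m/d}$ on $[-1,1]$. Put $\omega^2=d/m$. Since $v^2/4\le\log\cosh v\le v^2/2$ on this interval, the density is at most $C\omega^{-1}e^{-v^2/(4\omega^2)}$. Thus $\theta_j$ is sub-Gaussian with scale $C\omega$, and $|\theta_j|\ge c\omega$ with probability at least $1/2$.

Let $\xi_j$ be $\log\cosh\theta_j$ minus its mean, and let $\bar\xi$ be the average of the $\xi_j$. The $\xi_j$ are also sub-Gaussian with scale $C\omega$, and
$$\frac{R(\theta,\theta')}{m^2}=\frac1d\sum_j\theta_j\theta_j'+\frac1d\sum_j\xi_j\xi_j'-\bar\xi\,\bar\xi'.$$
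Hence $r_1=0$. Bernstein's inequality shows that $R$ has sub-exponential norm at most $Cm^2\omega^2/\sqrt d=Cm\sqrt d$. The first sum is odd in $\theta$ and the rest is even, so $r_2\ge m^2E\theta_1^2/\sqrt d\ge cm\sqrt d$. Corollary 1 applies with a universal $\kappa$ and proves parts 1 and 2.

For part 3, let $T_j$ be the sum of the labels observed at level $j$. We have $Z(P_N)/Z=\int e^{P_Nh_\theta}d\mu$. Averaging over the signs of the $\theta_j$ and then applying Jensen's inequality gives
$$\log\frac{Z(P_N)}Z\ge\sum_{j=1}^d\int\log\cosh(T_j\theta_j/k)\,d\mu.$$
Now $ET_j^2=N/d$ and $ET_j^4\le4(N/d)^2$. By the Paley–Zygmund inequality, $|T_j\theta_j|/k\ge c/\sqrt k$ with probability at least $c$. Each summand therefore has expectation at least $c/k$. Finally, use $x-1\ge\log x$. ∎

### 4.2 One Active Predictor

Let $x=(z,y)$ with $z\in\{-1,1\}^d$. Give $j\in\{1,\dots,d\}$ the uniform prior, and let $\ell_j(x)=\rho yz_j-\log\cosh\rho$ for a fixed $\rho>0$. Then $\mu$ is uniform, $\Delta=2\rho$ and $R(j,j')=m^2\rho^21\{j=j'\}$. Consequently
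$$V_G(t)=\mu(G)\big(e^{m^2\rho^2/t}-1\big)/d.$$
Any set $G$ that achieves a value at most $\eta/3$ in (3) has $\mu(G)\ge2/3$. The size in Theorem 2 is therefore
$$N^*\asymp\frac{m^2\rho^2}{\log(1+d\eta^2)}.$$
For $d\eta^2\gg1$, this is much smaller than the trace $m^2\rho^2$ and much larger than $r_2/\eta=m^2\rho^2/(\eta\sqrt d)$. Neither quantity can replace (3) in general.

## 5 Subsampling with Precomputed Summaries

Inference with $m=n$ usually begins with one pass through the data that records a few averages, such as the log-likelihood and its derivatives at a pilot estimate. A competing method may exploit these averages in any way. We show that least squares followed by Algorithm 1 remains optimal, with a larger additive term.

Let $\Phi$ be a $p$-dimensional space of bounded functions containing the constants, and suppose that $P\phi$ is known for every $\phi\in\Phi$. Let $\Lambda<\infty$ satisfy $\sup_x\phi(x)^2\le\Lambda P\phi^2$ on $\Phi$. For an orthonormal basis $\psi$ of $\Phi$, this gives $|\psi(x)|^2\le\Lambda$ and $p=P|\psi|^2\le\Lambda$. Let $\Pi$ be the $L^2(P)$ projection onto $\Phi$. The algorithm knows neither $\Pi$ nor $\Lambda$.

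**Algorithm 2**

1. Draw $N$ pilot observations. Let $\hat\Pi\ell_\theta$ be a least squares fit of $\ell_\theta$ in $\Phi$ on these observations.
2. Put $\tilde\ell_\theta=\ell_\theta-\hat\Pi\ell_\theta+P\hat\Pi\ell_\theta$.
3. Run Algorithm 1 on $N$ fresh draws, using $\tilde\ell_\theta$ and $c_\theta=\inf_x\tilde\ell_\theta(x)$.

In this section, let $S=\{\theta:\sup_x|\ell_\theta-\Pi\ell_\theta|\le\Delta\}$ and $\tau=\mu(S^c)$, so that $\Delta$ measures only the residual. Define $b_\Phi(\eta)$ as $b(\eta)$, except that a test need only reject those $Q\in\mathcal Q_\eta$ with $Q\phi=P\phi$ for all $\phi\in\Phi$. Put
$$N_{\eta,\Phi}=1+b_\Phi(\eta)+\sqrt\Lambda\,m\Delta/\eta.$$

**Theorem 3.** *Assume (A) and (B), and let $0<\eta\le1$ and $\tau\le\eta$. For $N\ge CN_{\eta,\Phi}$, Algorithm 2 satisfies*
$$E|\hat Z/Z-1|\le C\eta(N_{\eta,\Phi}/N)^{1/2}+2\tau+2p\,e^{-N/(8\Lambda)}.$$

*Proof.* Redefine $h_\theta=m(\ell_\theta-\Pi\ell_\theta)$, and define $R$ from these functions. The perturbations in Lemmas 3 and 4 are sums or integrals of the $h_\theta$, so they are orthogonal to $\Phi$. They preserve the summaries and satisfy (5). The proofs of Lemmas 2–4 therefore apply with $b_\Phi$ in place of $b$. With $M=12N_{\eta,\Phi}$ and $t=N/e$, we obtain a set $G$ satisfying (7).

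Let $P_N$ be the empirical distribution of the pilot sample. Let $\mathcal A$ be the event that the least eigenvalue of $P_N\psi\psi^{\mathsf T}$ is at least $1/2$. The summands are positive semidefinite, with mean the identity and norm at most $\Lambda$. The matrix Chernoff inequality (Tropp, 2012) gives $\Pr(\mathcal A^c)\le pe^{-N/(8\Lambda)}$.

Since $P\tilde\ell_\theta=P\ell_\theta$, step 2 changes neither $Z$ nor $\mu$. In particular, the conditional mean relative error given the pilot sample is always at most $2$. This accounts for $\mathcal A^c$.

On $\mathcal A$ we have
$$m(\tilde\ell_\theta-P\tilde\ell_\theta)=h_\theta-q_\theta,\qquad q_\theta=\hat\Pi h_\theta-P\hat\Pi h_\theta\in\Phi.$$
By orthogonality, the kernel of the new model is $R(\theta,\theta')+\langle q_\theta,q_{\theta'}\rangle$. For $\theta\in S$,
$$\|q_\theta\|^2\le2P_N(\hat\Pi h_\theta)^2\le2(m\Delta)^2,$$
so the range of $\tilde\ell_\theta$ is at most $2(1+\sqrt{2\Lambda})\Delta\le5\sqrt\Lambda\Delta$.

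The normal equations give $\|q_\theta\|\le2|P_N(\psi h_\theta)|$ on $\mathcal A$, and $P(\psi h_\theta)=0$. Thus $\zeta=t^{-1}\int_G\|q_\theta\|^2d\mu$ satisfies
$$E(\zeta1_{\mathcal A})\le4ep\,(m\Delta/N)^2.\tag{9}$$

Let $G'=\{\theta\in G:\|q_\theta\|^2\le t\}$, so that $\mu(G\setminus G')\le\min(1,\zeta)$. Write $x=R/t$ and $y=\langle q_\theta,q_{\theta'}\rangle/t$. On $G'\times G'$ we have $|y|\le1$, and hence
$$e^{x+y}-1\le e^x-1+2|y|e^x\le x+6(\cosh x-1)+4|y|.$$
Here $\iint_{G'}|y|\le\zeta$. Using $x\le\cosh x$ and (7),
$$\iint_{G'}x\le\frac{2\|\bar h_G\|^2}t+2\iint_{G\setminus G'}x\le C\delta^2+2\zeta.$$
It follows that $V_{G'}(t)\le C(\delta^2+\zeta)$ in the new model. By Lemma 1, the conditional mean relative error on $\mathcal A$ is at most
$$2\tau+C\big(\delta+\zeta^{1/2}+\sqrt\Lambda\,m\Delta/N\big).$$
Take expectations, and use (9), $p\le\Lambda$ and $\sqrt\Lambda\,m\Delta\le\eta N_{\eta,\Phi}$. ∎

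## 6 Discussion

Under conditions (A) and (B), we have determined the number of draws needed for the evidence, up to universal constants and a range term. The answer depends on the covariance between the log-likelihoods of two different posterior draws. For a uniformly bounded log-likelihood, $|R|\le m^2\Delta^2$, so the condition $m/k\to0$ of Liang et al. (2016) always suffices for Algorithm 1. Section 4.1 shows that a value of $k$ not growing with $m$ can be enough.

The results have several limits.

- They count draws, not the arithmetic needed to integrate the surrogate likelihood or to find its lower bounds. The constants have not been optimized.
- For a fixed dataset, the lower bound concerns methods that sample with replacement and remain valid when the records are reweighted.
- Theorem 1 says when Algorithm 1 is accurate, but provides no stopping rule that certifies this.
- Optimality of posterior sampling is proved only in the presence of a point null.
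- For two composite models, the results apply to each evidence separately. Their ratio may be cheaper to estimate because of cancellation.

Finding the optimal subsample size for the last two problems in general remains open.

## References

- Bandeira AS, El Alaoui A, Hopkins SB, Schramm T, Wein AS, Zadik I. The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *Advances in Neural Information Processing Systems*; 2022.
- Bickel PJ, Ritov Y. Estimating integrated squared density derivatives: sharp best order of convergence estimates. *Sankhyā A*. 1988; 50:381–393.
- Campbell T. General bounds on the quality of Bayesian coresets. 2024; arXiv:2405.11780.
- Chib S. Marginal likelihood from the Gibbs output. *Journal of the American Statistical Association*. 1995; 90:1313–1321.
- Donoho DL, Liu RC. Geometrizing rates of convergence, II. *Annals of Statistics*. 1991; 19:633–667.
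- Gunawan D, Dang KD, Quiroz M, Kohn R, Tran MN. Subsampling sequential Monte Carlo for static Bayesian models. *Statistics and Computing*. 2020; arXiv:1805.03317.
- Ingster YI, Suslina IA. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer; 2003.
- Johndrow JE, Pillai NS, Smith A. No free lunch for approximate MCMC. 2020; arXiv:2010.12514.
- Kahane JP. Sur le chaos multiplicatif. *Annales des Sciences Mathématiques du Québec*. 1985; 9:105–150.
- Kettunen M, d'Eon E, Pantaleoni J, Novák J. An unbiased ray-marching transmittance estimator. *ACM Transactions on Graphics*. 2021; 40(4).
- Liang F, Kim J, Song Q. A bootstrap Metropolis–Hastings algorithm for Bayesian analysis of big data. *Technometrics*. 2016; 58(3).
- Paninski L. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*. 2008; 54:4750–4755.
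- Polyanskiy Y, Wu Y. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. 2019; arXiv:1902.05616.
- Quiroz M, Kohn R, Villani M, Tran MN. Speeding up MCMC by efficient data subsampling. *Journal of the American Statistical Association*. 2019; 114:831–843.
- Quiroz M, Tran MN, Villani M, Kohn R, Dang KD. The block-Poisson estimator for optimally tuned exact subsampling MCMC. *Journal of Computational and Graphical Statistics*. 2021; arXiv:1603.08232.
- Tran MN, Scharth M, Pitt MK, Kohn R. Importance sampling squared for Bayesian inference in latent variable models. 2013; arXiv:1309.3339.
- Tropp JA. User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*. 2012; 12:389–434.
- Valiant G, Valiant P. An automatic inequality prover and instance optimal identity testing. *SIAM Journal on Computing*. 2017; 46:429–455.
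- Wagner W. Unbiased multi-step estimators for the Monte Carlo evaluation of certain functional integrals. *Journal of Computational Physics*. 1988; 79:336–352.
- Wu Y, Yang P. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*. 2019; 47:857–883. arXiv:1504.01227.
- Zhang R, Cooper AF, De Sa C. Asymptotically optimal exact minibatch Metropolis–Hastings. *Advances in Neural Information Processing Systems*; 2020.
- Zhao W, Tang R. Subsampling approximations to Gibbs posteriors with non-smooth losses. 2026; arXiv:2611.38721.
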